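# A Short Proof of the Restricted Isometry Property for the Chebyshev Chaotic Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the restricted isometry property (RIP) of the $M\times N$ measurement matrix built from samples of a Chebyshev chaotic sequence. Assuming that the samples are independent, Yi, Cui, Miao and Wu stated that this matrix has the RIP of order $K$ with high probability when $K\le O(M/\log(N/K))$. The usual route to such a theorem is a two-sided concentration inequality followed by a covering of the sphere. We give a short, self-contained proof that needs neither. The centered Gram matrix consists of cosine sums with nonnegative coefficients, so one trace moment controls both ends of the spectrum. That moment is bounded by exchanging two expectations. The proof also applies to the true, dependent orbit, provided that the initial value has the invariant distribution, the arithmetic is exact, and the order $q$ and sample distance $d$ make $q^d$ even and at least 4.

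**Keywords:** compressed sensing; measurement matrix; Chebyshev chaotic sequence; RIP; trace moments

## 1. Introduction

Compressed sensing recovers a vector $x\in\mathbb R^N$ with at most $K$ non-zero entries from the measurements $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ and $M<N$. The standard sufficient condition for recovery is expressed through the following notion [1].

**Definition 1.** The matrix $\Phi$ has the $K$-order RIP with constant $\delta\in(0,1)$ if every $K$-sparse $x$ satisfies

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2. \tag{1}$$

Chaotic measurement matrices are attractive because a single initial value generates all their entries. Yu et al. [2] used the Logistic map, and Gan et al. [3] used the Chebyshev map. Yi et al. [4] showed that Chebyshev samples decorrelate at a small sample distance. Their main result, Theorem 2 of [4], assumes that the samples are independent and gives the RIP with high probability for $K\le O(M/\log(N/K))$.

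The argument in [4] adapts Achlioptas's concentration estimate [5] and takes a union bound over supports. It treats one fixed vector on each support, whereas (1) concerns all vectors. Under independence, the missing step is supplied by the covering argument of Baraniuk et al. [6], the simplest complete proof known to us; see also [7, Chapter 9]. That proof bounds the upper and lower tails for a fixed vector, constructs a net on each sparse sphere, and extends the estimate from the net to the sphere. For certain dependent entries, Banerjee et al. [8] obtain the RIP by decoupling and generic chaining.

Our proof builds on two earlier ideas. The first is to bound a maximum over the sphere by a high moment, as in Barvinok [9]. Dartois and McKenna [10] use Gaussian test vectors in this way to bound norms of random tensors, and our Lemma 2 is the matrix case of their argument with a trace in place of the norm. This gives only the right-hand inequality in (1). The second idea is positivity of Fourier coefficients, familiar from the majorant principle of Hardy and Littlewood [11]. We use it in Lemma 1 to obtain the left-hand inequality from the same moment. We have not found this use of positivity in earlier proofs of the RIP.

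The paper makes two contributions:

- We prove Theorem 2 of [4], under its independence assumption, without a net, a concentration inequality or a separate lower-tail estimate.
- We prove the same bound for the true orbit in exact arithmetic, when the initial value has the invariant distribution and $q^d\ge4$ is even. This includes the choice $q=8$, $d=5$ of [4].

Section 2 describes the sequence and the two properties of it that we need. Section 3 recalls the matrix and proves the RIP. Section 4 compares the constants and the proof with earlier ones, and Section 5 concludes. Three short appendices contain the supporting proofs. Logarithms are natural.

## 2. Chebyshev Chaotic Sequence and Sample Distance

### 2.1. Chebyshev Chaotic Sequence

For an integer $q\ge2$, the Chebyshev sequence is defined by

$$x_{n+1}=\cos(q\arccos x_n),\qquad x_0\in[-1,1]. \tag{2}$$

Its invariant density is $\rho(x)=1/(\pi\sqrt{1-x^2})$ on $(-1,1)$. This is the density of $\cos\theta$ when $\theta$ is uniform modulo $2\pi$. If $x_0=\cos\theta$, then $x_n=\cos(q^n\theta)$.

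Let $z_1,\dots,z_L$ be samples taken at distance $d$, and write $z_k=\cos\theta_k$. We consider two models.

- **Model I (the assumption of [4]).** The $z_k$ are independent with density $\rho$. Thus we may take the $\theta_k$ independent and uniform modulo $2\pi$.
- **Model O (the true orbit).** The value $x_0$ has density $\rho$, and $b=q^d$ is even and at least 4. Thus $\theta_k=b^{k-1}\theta_1$, with $\theta_1$ uniform modulo $2\pi$.

In Model O each sample is a function of the preceding one, so the samples are not independent.

### 2.2. Statistical Property and Sample Distance

A *positive cosine sum* is a finite linear combination, with nonnegative coefficients, of functions $\cos(n_1\theta_1+\dots+n_L\theta_L)$ with integers $n_k$. Let $\mu_p=1\cdot3\cdots(2p-1)$ be the $2p$th moment of a standard Gaussian variable, with $\mu_0=1$.

**Theorem 1.** *The following hold in both models.*

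*(a) Sums and products of positive cosine sums are positive cosine sums, and every positive cosine sum has nonnegative expectation.*

*(b) For every $a\in\mathbb R^L$ and every integer $p\ge1$,*

$$E\Big(\sum_{k=1}^L a_k\sqrt2\,z_k\Big)^{2p}\le\mu_p\|a\|_2^{2p}. \tag{3}$$

**Proof.** See Appendix A.

Part (b) is a Khintchine inequality, and its proof is the classical comparison with Gaussian moments. Theorem 1 is the only place where the choice of model matters.

## 3. Construction of the Chebyshev Chaotic Measurement Matrix and RIP Analysis

### 3.1. Construction of the Chebyshev Chaotic Measurement Matrix

Algorithm 1 of [4] takes $L=MN$ samples and arranges them column by column:

$$\Phi_{mi}=\sqrt{2/M}\;z_{(i-1)M+m},\qquad 1\le m\le M,\quad 1\le i\le N. \tag{4}$$

### 3.2. RIP Analysis

**Theorem 2.** *Let $M<N$, $1\le K\le N$ and $0<\delta<1$, and put $\kappa=\frac12[\delta-\log(1+\delta)]$. In Model I and in Model O, the matrix (4) has the $K$-order RIP with constant $\delta$ with probability*

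$$P_{RIP}\ge1-2\Big(\frac{eN}{K}\Big)^{2K}e^{-\kappa M}. \tag{5}$$

*In particular, if $K<N$ and $K\le C_1M/\log(N/K)$, then*

$$P_{RIP}\ge1-2e^{-C_2M},\qquad C_2=\kappa-2C_1\Big(1+\frac1{\log(N/K)}\Big), \tag{6}$$

*and $C_2>0$ when $C_1$ is sufficiently small.*

We first fix notation. For a set $S$ of $K$ column indices, let $\Phi_S$ be the corresponding submatrix, and put $W=\Phi_S^T\Phi_S$ and $A=W-I$. Let $G_S$ be the event that $A$ has an eigenvalue of modulus at least $\delta$. If no $G_S$ occurs, then (1) holds for every $K$-sparse vector.

The plan is to bound $P(G_S)$ by one trace moment of $W$, to estimate that moment, and to sum over $S$. The first two steps are the following lemmas, valid in both models for every integer $p\ge1$.

**Lemma 1.** $\displaystyle P(G_S)\le\frac{2\,E\operatorname{tr}W^p}{(1+\delta)^p}.$

**Proof.** See Appendix B.

**Lemma 2.** $\displaystyle E\operatorname{tr}W^p\le\binom{K+p-1}{K-1}\prod_{j=0}^{p-1}\Big(1+\frac{2j}M\Big).$

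**Proof.** See Appendix C.

**Proof of Theorem 2.** The function $\varphi(t)=\log\frac{1+2t/M}{1+\delta}$ is increasing and nonpositive on $[0,\delta M/2]$. Taking $p=\lceil\delta M/2\rceil$, we therefore have

$$\sum_{j=0}^{p-1}\varphi(j)\le\int_0^{\delta M/2}\varphi(\lfloor t\rfloor)\,dt\le\int_0^{\delta M/2}\varphi(t)\,dt=-\kappa M.$$

The two lemmas and a union bound over $S$ now give

$$1-P_{RIP}\le2\binom NK\binom{K+p-1}{K-1}e^{-\kappa M}. \tag{7}$$

If $K\le M/2$, then $K+p\le M+1\le N$. Both binomial coefficients are then at most $\binom NK\le(eN/K)^K$, which proves (5). If $K>M/2$, the right side of (5) is negative and there is nothing to prove. Substituting $K\le C_1M/\log(N/K)$ into (5) gives (6). $\square$

For explicit constants, note that $\kappa=\frac12\int_0^\delta\frac{t}{1+t}\,dt\ge\delta^2/8$. If $K\le N/2$, the choice $C_1=\delta^2/80$ gives $P_{RIP}\ge1-2e^{-\delta^2M/16}$.

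## 4. Results and Discussion

**Case 1.** Comparison of the constants.

Theorem 2 of [4] leaves its constants unspecified, and (6) proves it in full. The calculation in [4] also displays the explicit exponent

$$C_2'=\frac{\delta^2}4-\frac{\delta^3}6-c,\qquad c=C_1\Big(1+\frac1{\log(N/K)}\Big).$$

Our exponent is $C_2=\kappa-2c$, and

$$\kappa=\frac{\delta^2}4-\frac{\delta^3}6+\frac12\int_0^\delta\frac{t^3}{1+t}\,dt\ge\frac{\delta^2}4-\frac{\delta^3}6+\frac{\delta^4}{16}.$$

Hence $C_2\ge C_2'$ whenever $c\le\delta^4/16$, so the exponent of [4] is recovered for sufficiently small $C_1$. We do not claim the exponent $C_2'$ for all larger $c$. The calculation in [4] does not establish it either, because it omits the passage from one vector to all vectors on a support.

The numerical example of [4] also follows. It takes $N=512$, $K=5$, $\delta=0.9$ and $C_1=0.0589$, so that $M\ge393$, and it claims probability at least 95%. For $M=393$ we have $p=177$, and (7) gives

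$$1-P_{RIP}\le2\binom{512}{5}\binom{181}{4}e^{-50.7}<0.003.$$

The bound only decreases for larger $M$.

**Case 2.** Comparison of the proofs.

All three arguments below end with a union bound over supports. The table lists the steps before it.

| Task | Yi et al. [4] | Covering proof [5–7] | This paper |
|---|---|---|---|
| Linear forms in the entries | Three lemmas | Moment comparison or sub-Gaussian bound | One binomial expansion |
| Upper deviation | Chernoff bound | Chernoff or Bernstein bound | Markov's inequality for one trace |
| Lower deviation | Second Chernoff bound | Second Chernoff bound, or two-sided Bernstein bound | The same inequality |
| All vectors on a support | Not treated | Net, volume estimate, extension to the sphere | Exchange of two expectations |

The saving comes from the cosine form of the entries, so we make no claim for general sub-Gaussian matrices. Neither lemma splits $\|\Phi x\|_2^2$ into independent rows, which is why the true orbit needs only the extra paragraph in Appendix A. The result for Model O concerns a random initial value and exact iteration of (2). It does not certify a particular initial value or a finite-precision implementation.

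## 5. Conclusions

With independent samples, the Chebyshev chaotic measurement matrix has the RIP with high probability for $K\le O(M/\log(N/K))$. Positivity of cosine coefficients reduces both sides of the RIP to one trace moment, and a Gaussian average bounds that moment. For an exact orbit started from the invariant distribution, with $q^d\ge4$ even, the same proof works without the independence assumption.

## Appendix A

**Proof of Theorem 1.** (a) Closure under sums is clear, and closure under products follows from $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$. In both models, $\sum_kn_k\theta_k$ is either identically zero or uniform modulo $2\pi$. Its cosine therefore has expectation 1 or 0.

(b) Put $\xi_k=\sqrt2\cos\theta_k$. Given $\theta_{k+1},\dots,\theta_L$, the variable $\xi_k$ is symmetric with second moment 1. In Model I this is immediate from independence.

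In Model O, for $k<L$, conditioning on the later angles amounts to conditioning on $b\theta_k$ modulo $2\pi$. This leaves $\theta_k$ uniform on $b$ equally spaced points of the circle. These points form antipodal pairs because $b$ is even. The average of $\xi_k^2=1+\cos2\theta_k$ over them is 1 because $b>2$. For $k=L$ there is no conditioning, and $\theta_L$ is uniform.

Since $\xi_k^2\le2$, in both models the conditional moment of order $2r\ge2$ is at most $2^{r-1}\le\mu_r$. The odd conditional moments vanish.

Let $R_k=\sum_{i\ge k}a_i\xi_i$ and $\Gamma_k=\sum_{i\ge k}a_i\gamma_i$, where the $\gamma_i$ are independent standard Gaussian variables. We show by downward induction on $k$, starting from $R_{L+1}=\Gamma_{L+1}=0$, that $ER_k^{2p}\le E\Gamma_k^{2p}$ for all integers $p\ge0$. Expanding $(a_k\xi_k+R_{k+1})^{2p}$ and conditioning on the later angles gives

$$ER_k^{2p}\le\sum_{r=0}^p\binom{2p}{2r}a_k^{2r}\mu_r\,ER_{k+1}^{2p-2r}\le\sum_{r=0}^p\binom{2p}{2r}a_k^{2r}\mu_r\,E\Gamma_{k+1}^{2p-2r}=E\Gamma_k^{2p}.$$

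Finally, $E\Gamma_1^{2p}=\mu_p\|a\|_2^{2p}$. $\square$

## Appendix B

**Proof of Lemma 1.** Write $\theta_{mi}$ for the angle in row $m$ and column $i$ of $\Phi_S$. The entries of $A$ are

$$A_{ii}=\frac1M\sum_{m=1}^M\cos2\theta_{mi},\qquad A_{ij}=\frac2M\sum_{m=1}^M\cos\theta_{mi}\cos\theta_{mj}\quad(i\ne j).$$

They are positive cosine sums, so Theorem 1(a) gives $E\operatorname{tr}A^k\ge0$ for every $k\ge0$. Consider

$$f(\lambda)=(1+\lambda)^p+(1-\lambda)^p=2\sum_{k\text{ even}}\binom pk\lambda^k.$$

This polynomial is nonnegative, even and nondecreasing in $|\lambda|$. On $G_S$ we therefore have $\operatorname{tr}f(A)\ge f(\delta)\ge(1+\delta)^p$. Applying Markov's inequality and then adding the nonnegative terms with odd $k$, we obtain

$$(1+\delta)^pP(G_S)\le E\operatorname{tr}f(A)\le2\sum_{k=0}^p\binom pkE\operatorname{tr}A^k=2\,E\operatorname{tr}W^p.\qquad\square$$

## Appendix C

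**Proof of Lemma 2.** Let $g\in\mathbb R^M$ and $h\in\mathbb R^K$ be standard Gaussian vectors, independent of each other and of $\Phi$. We estimate the $2p$th moment of $Y=g^T\Phi_Sh$ in two ways.

First fix $\Phi$, and let $\lambda_1,\dots,\lambda_K\ge0$ be the eigenvalues of $W$. Given $h$, the variable $Y$ is centered Gaussian with variance $h^TWh$. By rotation invariance of $h$,

$$E_{g,h}Y^{2p}=\mu_p\,E_h\Big(\sum_i\lambda_ih_i^2\Big)^p\ge\mu_p\,E_h\sum_i\lambda_i^ph_i^{2p}=\mu_p^2\operatorname{tr}W^p.$$

Next fix $g$ and $h$. Then $Y$ is a linear form in the variables $\sqrt2z_k$ whose coefficient vector has norm $\|g\|_2\|h\|_2/\sqrt M$. By (3),

$$E_\Phi Y^{2p}\le\mu_pM^{-p}\|g\|_2^{2p}\|h\|_2^{2p}.$$

A chi-square variable with $n$ degrees of freedom has $p$th moment $\prod_{j=0}^{p-1}(n+2j)$. Taking full expectations in the last two displays and dividing by $\mu_p^2$ gives

$$E\operatorname{tr}W^p\le\prod_{j=0}^{p-1}\Big(1+\frac{2j}M\Big)\frac{K+2j}{1+2j}.$$

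The lemma follows because $\frac{K+2j}{1+2j}\le\frac{K+j}{1+j}$ and $\prod_{j=0}^{p-1}\frac{K+j}{1+j}=\binom{K+p-1}{K-1}$. $\square$
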